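# Simultaneously Least Favorable Experiments for Classification: Exact Criteria

Claude

*Autonomous unpublished manuscript*

**Summary.** Buja proved that a contaminated classification problem has one experiment which is least favorable for a whole contamination neighborhood of priors, provided the Bayes rule does not break down. We replace this sufficient condition by a necessary and sufficient one, valid for every set of priors, with or without breakdown. For connected sets and $n$ classes it consists of at most $2n$ explicit integral inequalities. We also extend Buja's theorem to total variation neighborhoods. For arbitrary 2-alternating capacities we reduce his problem to the edges of the set of priors, and we determine when the Huber-Strassen theorem holds for $n$ classes and all sample sizes. Two impossibility theorems mark the limits of these results.

**Contents**

1. Introduction
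2. Least Favorable Experiments and Tight Sets
3. Capacities and More than Two Classes
4. Exact Criteria Under Contamination
5. Contamination Combined with Total Variation
6. Limits of Generalization

## 1. Introduction

This paper deals with the classification of an observation into one of $n$ classes whose distributions are known only approximately. We ask when a single choice of distributions is least favorable for many priors at once. Two theorems form the background:

a) For $n=2$, one pair is least favorable for all priors and all sample sizes. Huber [9, 10] proved this for contamination and total variation neighborhoods, and Huber and Strassen [11] proved it for 2-alternating capacities.

b) For general $n$, Buja [3, Theorem 6.6] considered $\varepsilon$-contamination of a model with densities $p_\theta$. His priors are $(1-\eta)\alpha^*+\eta\zeta$, where $\alpha^*$ is fixed and strictly positive and $\zeta$ is arbitrary. Let $\alpha^{(\theta)}=(1-\eta)\alpha^*+\eta e_\theta$ be the extreme priors, and put
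$$g_\alpha=\max_\theta\,\alpha_\theta(1-\varepsilon)p_\theta,\qquad F(\alpha)=\int g_\alpha .$$
He showed that a simultaneously least favorable experiment exists if
$$F(\alpha^{(\theta)})\ge\alpha^{(\theta)}_\theta\qquad\forall\,\theta. \tag{1.1}$$

Condition (1.1) excludes *breakdown*, the situation in which a constant decision has a better worst-case risk than the Bayes rule of the exact model. Thus b) does not contain Huber's theorem, which passes through breakdown. It is also tied to one shape of prior set and one type of neighborhood. Buja left open how far it can be generalized, in particular to capacities.

Our main result solves the existence problem under contamination. For a connected set of priors it reads as follows (Theorem 4.2):

*Group the priors at which a constant decision is minimax into clusters, and replace each cluster by a single weight vector $b$, its coordinatewise envelope. Assume that not all priors break down. Then a simultaneously least favorable experiment exists if and only if $F(b)\le1$ for each cluster and*
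$$\int\inf_\alpha\, g_\alpha/\alpha_\theta\ \ge 1\qquad\forall\,\theta,$$
*the infimum being taken over the modified set. If all priors break down, the first condition alone is necessary and sufficient.*

The theorem also describes all least favorable experiments, and Theorem 4.3 covers disconnected sets. Under Buja's own hypothesis we obtain a set of priors which for small $\eta$ has about $(n-1)!$ times the volume of his. In some models (1.1) allows only a tiny $\eta$, although one experiment is least favorable for every prior.

Beyond contamination we prove the following:

1) For arbitrary 2-alternating capacities, an experiment is least favorable on Buja's set of priors as soon as it is so on the edges of that set. It is least favorable for all priors if and only if each of its pairs is closest in Hellinger distance. It then yields exact minimax rules for every sample size (Sect. 3).

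2) Buja's theorem extends, with an exact criterion, to contamination combined with total variation. For models with full likelihood ratio support we also prove a converse (Sect. 5).

3) For $n\ge3$ there are arbitrarily small capacity neighborhoods for which no open set of priors has a least favorable experiment. Under contamination or total variation, only a trivial experiment can be least favorable for all loss functions, which confirms an expectation voiced in [3] (Sect. 6).

As in [3], Sects. 4 and 5 concern a single observation, apart from one application of Sect. 3. For total variation we do not treat general sets containing priors that break down. For general capacities we obtain a reduction rather than a formula.

The closest earlier results that we know are b) and the abstract additivity criterion of [2]. The survey [6, Sect. V] and the recent paper [13] explain that for more than two hypotheses the least favorable distributions generally depend on the criterion being optimized. For a fixed prior, García Trillos, Jacobs and Kim [7] view a least favorable experiment as a smallest measure covering all weighted classes, and Proposition 4.1 is an instance of this viewpoint. Combining pairwise robust tests goes back to Le Cam and Birgé; see [8] for nearly optimal tests, and [12] for an asymptotic use of pairwise stochastic ordering. Our passage to several observations is a multivariate form of Huber's argument [9].

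## 2. Least Favorable Experiments and Tight Sets

Let $\Theta=\{1,\dots,n\}$, $n\ge2$, and let $K$ be the simplex of priors. An *approximate model* is a family of nonempty convex sets $\mathcal Q_\theta$ of probability measures on a sample space $Y$. An *experiment* is a tuple $Q=(Q_\theta)$ with $Q_\theta\in\mathcal Q_\theta$.

Densities are denoted by lower case letters. They refer to a $\sigma$-finite measure $\mu$, which is enlarged whenever a new experiment has to be dominated. Relations between densities hold almost everywhere.

For $\alpha\in\mathbb R^n_+$ put
$$\|\alpha\|=\max_\theta\alpha_\theta,\qquad S_Q(\alpha)=\int\max_\theta\alpha_\theta q_\theta,\qquad V(\alpha)=\inf_QS_Q(\alpha).$$
For a prior $\alpha$, $S_Q(\alpha)$ is the largest probability of correct classification. The Bayes risk of [3] is $(1-S_Q(\alpha))/n$.

**Definition.** *$Q$ is least favorable on $A$ if $S_Q(\alpha)=V(\alpha)$ for all $\alpha\in A$.*

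Both functions are continuous, increasing and positively homogeneous. Hence priors need not be normalized, and a set $A\subset K$ may be assumed compact.

Call $\alpha$ *tie-free* for $Q$ if it is strictly positive and $\mu(\alpha_iq_i=\alpha_jq_j>0)=0$ for $i\ne j$. This excludes only countably many values of each ratio $\alpha_i/\alpha_j$. For tie-free $\alpha$,
$$S_Q(\alpha)=\sum_i\alpha_iQ_i(D_i(\alpha)),\qquad D_i(\alpha)=\{\alpha_iq_i>\alpha_jq_j\ \ \forall\,j\ne i\}.$$

Let $v_\theta(B)$ and $\underline v_\theta(B)$ be the supremum and infimum of $Q'(B)$ over $Q'\in\mathcal Q_\theta$. We call $B$ *tight* for $Q_\theta$ if $Q_\theta(B)=\underline v_\theta(B)$. Recall that $v_\theta$ is *2-alternating* if
$$v_\theta(B\cup B')+v_\theta(B\cap B')\le v_\theta(B)+v_\theta(B').$$

**Lemma 2.1.** *The tight sets are closed under monotone sequential limits. If $v_\theta$ is 2-alternating, they are also closed under finite unions and intersections.*

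*Proof.* The inequalities $Q'(B)\ge Q_\theta(B)$ pass to monotone limits. In the 2-alternating case, $Q_\theta-\underline v_\theta$ is nonnegative and submodular, and it vanishes exactly on the tight sets. □

**Lemma 2.2.** *Let $Q$ minimize $\int\max_{t\in T}\langle a_t,q\rangle$, where $T$ is finite and $a_t\in\mathbb R^n$. Let $T(y)$ be the set of maximizers at $q(y)$. Then*
$$\int\max_{t\in T(y)}a_{t\theta}\,(q'(y)-q_\theta(y))\,\mu(dy)\ge0\qquad\forall\,Q'\in\mathcal Q_\theta .$$

*Proof.* Replace $Q_\theta$ by $(1-s)Q_\theta+sQ'$ and differentiate at $s=0+$. The difference quotients are dominated by a multiple of $|q'-q_\theta|$. □

We will often use the following *interpolation*. If $0\le l\le u$ are integrable and $\int l\le1\le\int u$, then a convex combination of $l$ and $u$ is a probability density.

## 3. Capacities and More than Two Classes

In this section $Y$ is Polish and $\mathcal Q_\theta=\{Q\le v_\theta\}$, where $v_\theta$ is a 2-alternating capacity in the sense of [11]. Thus $v_\theta$ is normalized, monotone, and continuous along increasing sequences of Borel sets and decreasing sequences of closed sets. The neighborhoods of Sects. 4 and 5 are of this kind after passing to a compact metrizable topology with the same Borel sets [4].

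We quote two facts from [11, Sect. 2 and Theorem 4.1]:

(H1) $\mathcal Q_\theta$ is weakly compact and has upper probability $v_\theta$. For each bounded continuous $h$, one element of $\mathcal Q_\theta$ attains $v_\theta(h>t)$ for all $t$.

(H2) For $i\ne j$ there are $Q_i^*\in\mathcal Q_i$, $Q_j^*\in\mathcal Q_j$ and a version $\pi_{ij}:Y\to[0,\infty]$ of $dQ_i^*/dQ_j^*$ such that, for all $t>0$, the set $\{\pi_{ij}>t\}$ is tight for $Q_i^*$ and its complement is tight for $Q_j^*$.

Here $Q_i^*$ may depend on $j$. By Lemma 2.1 we may take $\pi_{ji}=1/\pi_{ij}$.

**Theorem 3.1.** *Let $A=a+\eta K$, where $a\in\mathbb R_+^n$ and $\eta>0$. An experiment which is least favorable on the edges of the simplex $A$ is least favorable on $A$.*

*Proof.* By continuity it suffices to treat a tie-free $\gamma\in A$.

1) For $i\ne j$ put $c=(\gamma_i+\gamma_j)/(a_i+a_j+\eta)\le1$. Let $\alpha^{ij}$ have coordinates $\gamma_i,\gamma_j$ at $i,j$, and $ca_k$ at all other $k$. Then $\alpha^{ij}\le\gamma$, and $\alpha^{ij}/c$ lies on an edge of $A$. So $Q$ is least favorable at $\alpha^{ij}$.

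2) For continuous $\varphi:Y\to[0,1]$ put
$$\Delta_\theta(\varphi)=\int\varphi\,dQ_\theta-\min_{Q'\in\mathcal Q_\theta}\int\varphi\,dQ'\ \ge0 .$$
By (H1) the minimum equals $\int_0^1\underline v_\theta(\varphi\ge t)\,dt$. Hence
$$\Delta_\theta(\varphi\wedge\varphi')+\Delta_\theta(\varphi\vee\varphi')\le\Delta_\theta(\varphi)+\Delta_\theta(\varphi'). \tag{3.1}$$

3) Continuous rules $\sigma:Y\to K$ are dense among measurable rules in $L^1$ of any finite measure. Weak compactness and the minimax theorem [15] therefore give
$$V(\alpha)=\sup_{\sigma\text{ continuous}}\ \sum_\theta\alpha_\theta\min_{Q'\in\mathcal Q_\theta}\int\sigma_\theta\,dQ'.$$
Let $\sigma^{ij}=\sigma^{ji}$ run through a maximizing sequence for $\alpha=\alpha^{ij}$. Since $V(\alpha)=S_Q(\alpha)$,
$$\sum_\theta\alpha_\theta\Delta_\theta(\sigma^{ij}_\theta)+\int\sum_\theta\sigma^{ij}_\theta\Big(\max_k\alpha_kq_k-\alpha_\theta q_\theta\Big)\to0 .$$
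All terms are nonnegative, so $\Delta_i(\sigma_i^{ij})\to0$. On $D_i(\gamma)$ the index $i$ is the unique maximizer of $\alpha_kq_k$. Hence $\sigma_i^{ij}\to1$ in $Q_i$-measure on $D_i(\gamma)$.

4) Put
$$\rho_i=\Big(2\min_{j\ne i}\sigma_i^{ij}-1\Big)^+ .$$
As $\sigma_i^{ij}+\sigma_j^{ij}\le1$, at most one $\rho_i$ is positive at any point, so $\sum_i\rho_i\le1$. Apply (3.1) to the minimum, and then to its maximum with the constant $1/2$. This gives
$$\Delta_i(\rho_i)\le2\sum_{j\ne i}\Delta_i(\sigma_i^{ij})\to0 .$$
Also $\liminf\int\rho_i\,dQ_i\ge Q_i(D_i(\gamma))$. Every experiment $Q'$ satisfies
$$S_{Q'}(\gamma)\ge\sum_i\gamma_i\int\rho_i\,dQ_i'\ge\sum_i\gamma_i\Big(\int\rho_i\,dQ_i-\Delta_i(\rho_i)\Big).$$
In the limit, $S_{Q'}(\gamma)\ge S_Q(\gamma)$. □

For $a=0$ the edges are the binary testing problems. In this case more can be said.

**Theorem 3.2.** *For an experiment $Q$ the following are equivalent:*

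1) *For all $i\ne j$, the pair $(Q_i,Q_j)$ maximizes $\int\sqrt{q_iq_j}$ over $\mathcal Q_i\times\mathcal Q_j$.*

2) *$Q$ is least favorable for all priors.*

3) *For every $N$ and every strictly positive prior, the experiment $(Q_\theta^{\otimes N})$ has a Bayes rule with the following property. For each $\theta$, its probability of deciding $\theta$ is minimized by $Q_\theta^{\otimes N}$ among all products of $N$ elements of $\mathcal Q_\theta$.*

In 3), the rule and the product experiment form a saddle point. So the rule is minimax and the experiment is least favorable.

*Proof.* Taking $N=1$ and using continuity shows 3)⇒2). The implication 2)⇒1) follows from
$$4\int\sqrt{q_iq_j}=\int_0^\infty t^{-3/2}\,\big[1+t-S_Q(e_i+te_j)\big]\,dt, \tag{3.2}$$
in which the bracket equals $\int\min(q_i,tq_j)$.

Assume 1). For every experiment and every $t>0$,
$$S_Q(e_i+te_j)\ge Q_i(\pi_{ij}>t)+tQ_j(\pi_{ij}\le t)\ge\underline v_i(\pi_{ij}>t)+t\,\underline v_j(\pi_{ij}\le t).$$
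The pair in (H2) gives equality throughout, so the right side is $V(e_i+te_j)$. By (3.2) and continuity in $t$, our $Q$ attains this value for every $t$. Equality in the second step shows that $\{\pi_{ij}>t\}$ is tight for $Q_i$. Equality in the first step, for rational $t$, shows that $\pi_{ij}=q_i/q_j$ on $\{q_i+q_j>0\}$.

Fix $\theta$ and let $X=(\pi_{\theta j})_{j\ne\theta}$. We claim that $\{X\in U\}$ is tight for $Q_\theta$ for every increasing Borel set $U\subset[0,\infty]^{n-1}$. Lemma 2.1 gives this for finite unions of orthants $\{x\ge c\}$. The increasing set generated by a compact set $C$ is a decreasing limit of such unions: identify $[0,\infty]$ with $[0,1]$ and round the points of $C$ down to dyadic grids. Therefore $Q'(X\in U)\ge Q_\theta(X\in C)$ for all compact $C\subset U$ and all $Q'\in\mathcal Q_\theta$. Inner regularity proves the claim.

Given a prior $\alpha$ and observations $y_1,\dots,y_N$, say that $i$ *beats* $j$ if
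$$\alpha_i\prod_k\pi_{ij}(y_k)\ge\alpha_j .$$
Here $0\cdot\infty=0$, and strict inequality is required when $i>j$. Two classes cannot beat each other. Hence the sets $B_\theta$ on which $\theta$ beats all other classes are disjoint. Decide $\theta$ on $B_\theta$, and decide $1$ elsewhere.

Almost surely under each $Q_\theta^{\otimes N}$, the first maximizer of $\alpha_i\prod_kq_i(y_k)$ beats all others. So the rule is Bayes, and the $B_\theta$ cover the sample space up to a null set. Finally, the indicator of $B_\theta$ is an increasing function of each $X(y_k)$. By the claim and Fubini's theorem, replacing one factor of a product by $Q_\theta$ cannot increase the probability of $B_\theta$. Doing this $N$ times proves 3). □

## 4. Exact Criteria Under Contamination

Let $Y$ be arbitrary again, let $0\le\varepsilon_\theta<1$, and put $f_\theta=(1-\varepsilon_\theta)p_\theta$. The contamination neighborhood of $P_\theta$ is $\mathcal Q_\theta=\{Q: q\ge f_\theta\}$. We write
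$$g_\alpha=\max_\theta\alpha_\theta f_\theta,\qquad F(\alpha)=\int g_\alpha .$$
We begin with a single prior.

**Proposition 4.1.** *We have $V(\alpha)=\max(F(\alpha),\|\alpha\|)$. Thus $K$ is covered by the closed sets*
$$K_0=\{\alpha: V(\alpha)=F(\alpha)\},\qquad K_i=\{\alpha: V(\alpha)=\alpha_i\}\quad(i\in\Theta).$$
*An experiment is least favorable at $\alpha\in K_0$ iff $\max_\theta\alpha_\theta q_\theta=g_\alpha$, and at $\alpha\in K_i$ iff $\max_\theta\alpha_\theta q_\theta=\alpha_iq_i$.*

*Proof.* The function $\max_\theta\alpha_\theta q_\theta$ dominates $g_\alpha$ and each $\alpha_iq_i$. This gives the lower bound for $V$ and the conditions for equality.

Choose $g\ge g_\alpha$ with integral $\max(F(\alpha),\|\alpha\|)$. If $\alpha_\theta>0$, interpolate a density $q_\theta$ between $f_\theta$ and $g/\alpha_\theta$. Otherwise take $q_\theta=p_\theta$. Then $S_Q(\alpha)\le\int g$. □

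In terms of procedures, maximizing $\alpha_\theta f_\theta$ is minimax on $K_0$, and the constant decision $i$ is minimax on $K_i$.

Now let $A\subset K$ be nonempty and compact. A class with weight zero throughout $A$ can be deleted, so assume there is none. Put $A_i=A\cap K_i$ for $0\le i\le n$. On the set $\{i\in\Theta:A_i\ne\emptyset\}$, join $i$ and $j$ if $A_i\cap A_j\neq\emptyset$. The connected components of this graph are the *clusters*. For a cluster $C$ define
$$A_C=\bigcup_{i\in C}A_i,\qquad b^C_\theta=\max_{\alpha\in A_C}\frac{\alpha_\theta}{\|\alpha\|}.$$
Then $\|b^C\|=1$, and $b_i^C=1$ for $i\in C$. Finally put
$$\hat A=A_0\cup\{b^C: C\text{ a cluster}\},\qquad u_\theta=\inf\{g_\alpha/\alpha_\theta:\ \alpha\in\hat A,\ \alpha_\theta>0\}.$$
By continuity in $\alpha$, the infimum may be taken over a fixed countable dense subset. So $u_\theta$ is measurable and integrable, and $u_\theta\ge f_\theta$.

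**Theorem 4.2.** *Let $A$ be compact and connected.*

a) *If $A_0\ne\emptyset$, a least favorable experiment on $A$ exists if and only if*
$$F(b^C)\le1\quad\text{for every cluster }C,\qquad\int u_\theta\ge1\quad\text{for every }\theta. \tag{4.1}$$
*The least favorable experiments are then exactly those with $f_\theta\le q_\theta\le u_\theta$ for all $\theta$.*

b) *If $A_0=\emptyset$, there is only one cluster $C$. A least favorable experiment on $A$ exists if and only if $F(b^C)\le1$. The least favorable experiments on $A$ are then exactly those which are least favorable at $b^C$.*

*Proof.* The sets $A_C$ are compact and pairwise disjoint, and together with $A_0$ they cover $A$. If $A_C$ misses $A_0$, it is open and closed in $A$, and so equals $A$. Hence in case a) every $A_C$ meets $A_0$, and in case b) there is one cluster.

*Necessity.* Let $Q$ be least favorable on $A$. If $\alpha\in A_i\cap A_j$ with $i,j\in\Theta$, then $\alpha_i=\alpha_j>0$, and Proposition 4.1 gives $q_i=q_j$. So the classes of a cluster $C$ share one density $q_C$, and
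$$\alpha_\theta q_\theta\le\|\alpha\|\,q_C\qquad\forall\,\alpha\in A_C,\ \forall\,\theta .$$
Write $b=b^C$, and choose for each $\theta$ a prior attaining $b_\theta$. We obtain
$$g_b\le\max_\theta b_\theta q_\theta=q_C. \tag{4.2}$$
Thus $F(b)\le1$ and $S_Q(b)=1=V(b)$. This proves necessity in b).

In case a), pick $\alpha\in A_C\cap A_0$. Both equality conditions of Proposition 4.1 apply to this prior, so
$$q_C=g_\alpha/\|\alpha\|\le g_b .$$
Hence (4.2) is an equality throughout. It follows that $\max_\theta\alpha_\theta q_\theta=g_\alpha$ for every $\alpha\in\hat A$. Using the countable dense subsets we get $q_\theta\le u_\theta$, and integration gives (4.1).

*Sufficiency.* In case a), interpolation provides densities with $f_\theta\le q_\theta\le u_\theta$. Any such experiment has $S_Q=F$ on $\hat A$. So it is least favorable on $A_0$, and $S_Q(b^C)\le1$ for every cluster. In case b), Proposition 4.1 provides an experiment which is least favorable at $b^C$, and any such experiment has $S_Q(b^C)=1$.

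In both cases, a prior $\alpha\in A_C$ satisfies $\alpha\le\|\alpha\|b^C$. Therefore
$$S_Q(\alpha)\le\|\alpha\|\,S_Q(b^C)\le\|\alpha\|=V(\alpha).\qquad\square$$

Connectedness served to determine $q_C$ in case a). Without it the classes remain coupled, but there is still a criterion with only $n$ real parameters. Let $L(y)$ be the set of $x\in\mathbb R^n$ such that, for all $\theta$,
$$x_\theta\ge f_\theta(y),\qquad\alpha_\theta x_\theta\le g_\alpha(y)\ \ (\alpha\in A_0),\qquad\alpha_\theta x_\theta\le\alpha_ix_i\ \ (\alpha\in A_i,\ i\in\Theta).$$

**Theorem 4.3.** *Let $A$ be any compact set of priors, and let $\mu$ dominate $(P_\theta)$. A least favorable experiment on $A$ exists if and only if $L(y)\ne\emptyset$ a.e. and*
$$\sum_\theta\lambda_\theta\le\int\sup_{x\in L(y)}\langle\lambda,x\rangle\,\mu(dy)\qquad\forall\,\lambda\in\mathbb R^n. \tag{4.3}$$

*Proof.* By Proposition 4.1, $Q$ is least favorable on $A$ iff $q(y)\in L(y)$ a.e. with respect to a measure that also dominates $Q$. Keep only the strongest defining inequality of each type, for each $\theta$ and each $(i,\theta)$. Then $L(y)=\{x:Mx\le r(y)\}$ with a fixed matrix $M$ and an integrable vector $r$, which vanishes where $f=0$. Let $R=\{x:Mx\le0\}$.

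If $Q$ is least favorable, its Lebesgue decomposition gives $(1,\dots,1)=\int x\,d\mu+z$, with $x(y)\in L(y)$ a.e. and $z\in R$. If $\langle\lambda,z\rangle\le0$, this implies (4.3). Otherwise the right side of (4.3) is infinite.

Conversely, a nonempty $L(y)$ is the sum of $R$ and the convex hull of its vertices. The vertices are among finitely many basic solutions $x^k(y)$, each linear in $r(y)$ and hence integrable. Let $Z$ be the set of vectors $\int\sum_k\rho_kx^k\,d\mu$, where $(\rho_k)$ are measurable probability weights with $\rho_k=0$ wherever $x^k(y)\notin L(y)$.

These weights form a convex, weak* compact set. So $Z$ is convex and compact, and $Z+R$ is closed and convex. The support function of $Z+R$ is the right side of (4.3). Hence $(1,\dots,1)=\int\sum_k\rho_kx^k\,d\mu+z$ for some weights and some $z\in R$. The vector $q=\sum_k\rho_kx^k+p_1z$ consists of probability densities and lies in $L(y)$ a.e. □

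We turn to consequences. The first concerns intervals of priors in the sense of DeRobertis and Hartigan [5].

**Corollary 4.4.** *Let $a_\theta,\eta_\theta>0$ and $\alpha^{(\theta)}=a+\eta_\theta e_\theta$. If (1.1) holds, one experiment satisfies $S_Q=V=F$ on the whole box*
$$\{\alpha:\ a_\theta\le\alpha_\theta\le a_\theta+\eta_\theta\ \ \forall\,\theta\}.$$

*Proof.* On the box, $g_\alpha/\alpha_\theta$ is pointwise smallest at $\alpha^{(\theta)}$. By (1.1) we can interpolate $q_\theta$ between $f_\theta$ and this smallest function. Then $S_Q\le F\le V$ on the box. □

For $a=(1-\eta)\alpha^*$ and $\eta_\theta=\eta$, the box contains Buja's simplex $a+\eta K$, so his theorem follows. To first order in $\eta$, the normalized box is tiled by $n$ parallelepipeds, the $j$-th being spanned by $\eta(e_i-\alpha^*)$, $i\ne j$. Its volume is $(n-1)!\,\alpha_j^*$ times that of Buja's simplex. Summing over $j$ gives the factor $(n-1)!$ stated in the introduction.

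Next we take all priors. Assume that the neighborhoods are pairwise disjoint, that is, $F(e_i+e_j)>1$ for $i\ne j$. Let $c_{ij}\in[0,1)$ be the largest solution of $\int\max(f_i,cf_j)=1$. These are Huber's censoring constants.

**Corollary 4.5.** *A least favorable experiment for all priors exists if and only if, for each $i$, the density $\max(f_i,c_{ij}f_j)$ is the same for all $j\ne i$. These densities then form the unique such experiment. If $Y$ is Polish, its powers are least favorable for all priors and all sample sizes.*

*Proof.* At $\alpha=e_i+c_{ij}e_j$ we have $F(\alpha)=\alpha_i=\|\alpha\|$. Proposition 4.1 therefore forces $q_i=\max(f_i,c_{ij}f_j)$.

Conversely, suppose these densities do not depend on $j$. Then $q_i\ge c_{ij}q_j$ everywhere, and on $\{q_i>f_i\}$ we have $q_i=c_{ij}f_j$ for every $j\ne i$. Fix a prior $\alpha$, and let $m$ be an index of maximal weight.

If $\alpha_j\le c_{mj}\alpha_m$ for all $j\ne m$, then $\max_\theta\alpha_\theta q_\theta=\alpha_mq_m$, and $S_Q(\alpha)=\|\alpha\|$. Otherwise $\alpha_mc_{mj}<\alpha_j$ for some $j\ne m$, so $\alpha_mq_m\le g_\alpha$. For $i\ne m$ we have $\alpha_ic_{im}\le\alpha_m$, so $\alpha_iq_i\le g_\alpha$ as well, and $S_Q(\alpha)=F(\alpha)$. In either case $S_Q(\alpha)=V(\alpha)$. The last assertion follows from Theorem 3.2. □

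For $n=2$ the condition is empty, and we recover Huber's pair.

*Example.* Let $Y=\Theta$, let $P_\theta$ be uniform on $\Theta\setminus\{\theta\}$, and let $0<\varepsilon<1/n$. Then $c_{ij}=(n-1)\varepsilon/(1-\varepsilon)$, and
$$Q_\theta=(1-\varepsilon)P_\theta+\varepsilon\cdot(\text{unit mass at }\theta)$$
is least favorable for all priors and all sample sizes. For uniform $\alpha^*$, condition (1.1) reads
$$\frac{1-\eta}{1+(n-1)\eta}\ge\frac{(n-1)\varepsilon}{1-\varepsilon}.$$
As $\varepsilon\uparrow1/n$, this forces $\eta\to0$, whereas $\eta=1$ is in fact admissible.

The example is not isolated. Let $Y$ be finite with at least two points, and let all $p_\theta$ be positive. Suppose that for each $i$ one point $y_i$ uniquely minimizes all ratios $p_i/p_j$, $j\ne i$. For small contamination, $\max(f_i,c_{ij}f_j)=f_i+\varepsilon_i1_{\{y_i\}}$. So Corollary 4.5 applies to an open set of models.

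## 5. Contamination Combined with Total Variation

We now use the neighborhoods of Huber [10] and Rieder [14]. For $\delta_\theta\ge0$ let
$$\mathcal Q_\theta=\{Q:\ Q(B)\ge(1-\varepsilon_\theta)P_\theta(B)-\delta_\theta\ \ \forall B\}=\Big\{Q:\int(f_\theta-q)^+\le\delta_\theta\Big\}.$$
The case $\varepsilon_\theta=0$ is a total variation ball. Mass can now be removed from a class, which reduces the room available for hiding the other classes.

A rule maximizing $\alpha_\theta f_\theta$ shows that
$$V(\alpha)\ge F(\alpha)-\langle\alpha,\delta\rangle. \tag{5.1}$$
Call $\alpha$ *regular* if equality holds. For $\delta=0$ this is the absence of breakdown. For a nonempty compact set $A$ of strictly positive priors, we put in this section
$$r_{ij}=\min_{\alpha\in A}\frac{\alpha_i}{\alpha_j},\qquad u_j=\min_{\alpha\in A}\frac{g_\alpha}{\alpha_j},\qquad w_i=\Big(f_i-\max_{j\ne i}\frac{f_j}{r_{ij}}\Big)^+ .$$

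**Theorem 5.1.** *The following are equivalent:*

1) *All priors in $A$ are regular, and there is a least favorable experiment on $A$.*

2) *For every $j$,*
$$\int w_j\ge\delta_j,\qquad\int u_j\ge1+\sum_{i=1}^nr_{ij}\delta_i. \tag{5.2}$$

*Proof.* On $\{w_i>0\}$, the index $i$ is the unique maximizer of $\alpha_\theta f_\theta$ for every $\alpha\in A$. So these sets are disjoint, and $u_j=r_{ij}f_i$ on the $i$-th. If $0\le d_i\le w_i$ for all $i$, it follows for $\alpha\in A$ that
$$h_\alpha:=\max_i\alpha_i(f_i-d_i)=g_\alpha-\sum_i\alpha_id_i,\qquad\min_{\alpha\in A}\frac{h_\alpha}{\alpha_j}=u_j-\sum_ir_{ij}d_i. \tag{5.3}$$

2)⇒1): Let $d_i\le w_i$ be a nonnegative multiple of $w_i$ with integral $\delta_i$. By (5.2) and (5.3) we can interpolate densities
$$f_j-d_j\le q_j\le u_j-\sum_ir_{ij}d_i .$$
Then $Q_j\in\mathcal Q_j$, and $S_Q(\alpha)\le\int h_\alpha=F(\alpha)-\langle\alpha,\delta\rangle$ on $A$. Now use (5.1).

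1)⇒2): Let $Q$ be least favorable on $A$, and put $d_i=(f_i-q_i)^+$. For $\alpha\in A$ choose a partition $(B_i)$ with $g_\alpha=\alpha_if_i$ on $B_i$. Then
$$S_Q(\alpha)\ge\sum_i\alpha_i\int_{B_i}q_i\ge\sum_i\alpha_i\int_{B_i}(f_i-d_i)\ge F(\alpha)-\langle\alpha,\delta\rangle,$$
and all three steps are equalities. Hence $\int d_i=\delta_i$, and $d_i$ vanishes outside $B_i$. Moreover $\max_\theta\alpha_\theta q_\theta=\alpha_i(f_i-d_i)$ on $B_i$.

On $\{d_i>0\}$ we therefore have, for $j\ne i$, first $q_j\ge f_j$ and then $\alpha_i(f_i-d_i)\ge\alpha_jf_j$. Choosing priors which attain the $r_{ij}$ gives $d_i\le w_i$. Now (5.3) applies and yields $q_j\le u_j-\sum_ir_{ij}d_i$. Integrating these two inequalities gives (5.2). □

**Lemma 5.2.** *A strictly positive prior $\alpha$ is regular iff, for every $j$,*
$$\int\Big(\alpha_jf_j-\max_{i\ne j}\alpha_if_i\Big)^+\ge\alpha_j\delta_j,\qquad F(\alpha)-\langle\alpha,\delta\rangle\ge\alpha_j. \tag{5.4}$$

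*Proof.* Sufficiency is Theorem 5.1 for $A=\{\alpha\}$. If the second inequality fails, $V(\alpha)\ge\alpha_j$ makes (5.1) strict. If the first fails, apply (5.1) with $\alpha_j$ replaced by $0$. By monotonicity of $V$, this gives a strictly larger lower bound for $V(\alpha)$. □

We arrive at the counterpart of Buja's theorem.

**Corollary 5.3.** *Consider a box $0<a_\theta\le\alpha_\theta\le b_\theta$. Suppose that for each $j$ two corners are regular: the one with $a_j$ at $j$ and $b_i$ elsewhere, and the one with $b_j$ at $j$ and $a_i$ elsewhere. Then one experiment is least favorable on the whole box.*

*Proof.* Here $r_{ij}=a_i/b_j$ for $i\ne j$. The first inequality of (5.2) is the first inequality of (5.4) at the first corner. The second is the second inequality of (5.4) at the second corner. □

For many models regularity cannot be avoided. Call $(P_\theta)$ *rich* if its members are mutually absolutely continuous and the law of $(p_2/p_1,\dots,p_n/p_1)$ charges every nonempty open subset of $(0,\infty)^{n-1}$. Normal distributions with a common nonsingular covariance and affinely independent means are an example.

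**Theorem 5.4.** *Let $n\ge3$ and let the model be rich. Let $A\subset K$ be a compact convex set of strictly positive priors, of dimension at least two. Assume that all inequalities (5.4) are strict at some point of $A$. Then a least favorable experiment on $A$ exists if and only if (5.2) holds.*

*Proof.* Let $Q$ be least favorable on $A$, and let $R$ be the closed set of regular priors in $A$. By Theorem 5.1 it suffices to show $R=A$.

We claim that each inequality in (5.4) is an equality at no more than one point of $R$. Apply the proof of 1)⇒2) to a single $\alpha\in R$, noting that $d_i=(f_i-q_i)^+$ does not depend on $\alpha$. Equality in the first or second inequality for $j$ forces, respectively,
$$d_j=\Big(f_j-\max_{i\ne j}\frac{\alpha_i}{\alpha_j}f_i\Big)^+\qquad\text{or}\qquad q_j=\frac{h_\alpha}{\alpha_j}.$$
Suppose that $\alpha,\alpha'\in R$ satisfy the same identity. Scale them so that $\alpha_j=\alpha_j'=1$, and fix $i\ne j$.

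In the first case, consider the set where both $(\alpha_kf_k)$ and $(\alpha_k'f_k)$ have their largest entry at $j$ and their second largest at $i$. By richness it has positive measure, and on it $f_j-\alpha_if_i=f_j-\alpha_i'f_i$.

In the second case, consider the set where both vectors have their unique largest entry at $i$. It too has positive measure. On it $\alpha_i(f_i-d_i)=\alpha_i'(f_i-d_i)$, with $d_i\le w_i<f_i$.

Either way $\alpha_i=\alpha_i'$, which proves the claim. So outside a finite set $E\subset R$, all inequalities are strict on $R$. The set $R\setminus E$ is then nonempty, open and closed in $A\setminus E$. The latter is connected, since $A$ is convex of dimension at least two. Hence $R=A$. □

In particular, Buja's condition (1.1) is also necessary for rich models with $n\ge3$, provided $0<\eta<1$ and $F(\alpha^*)>\|\alpha^*\|$. The example in Sect. 4 shows that richness cannot be dropped.

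## 6. Limits of Generalization

It is natural to hope that Buja's theorem holds for all capacities once the neighborhoods and the set of priors are small enough. We disprove this with distorted probabilities of the kind studied by Bednarski [1].

Let $Y$ be Polish. Let $\psi_\theta$ be convex and continuously differentiable on $[0,1]$, with $\psi_\theta(0)=0$, $\psi_\theta(1)=1$ and $\psi_\theta'(0)>0$. Put
$$\mathcal Q_\theta=\{Q:\ Q(B)\ge\psi_\theta(P_\theta(B))\ \ \forall B\}.$$
These sets belong to 2-alternating capacities, and $\underline v_\theta=\psi_\theta\circ P_\theta$ by (H1). For $\psi_\theta(x)=(1-\varepsilon)x+\varepsilon x^2$ they lie inside the $\varepsilon$-contamination neighborhoods.

**Theorem 6.1.** *Let $n\ge3$, let the model be rich, and let $\psi_1$ be strictly convex. Then no experiment is least favorable on a nonempty open set of priors.*

*Proof.* Every element of $\mathcal Q_\theta$ lies between $\psi_\theta'(0)P_\theta$ and $\psi_\theta'(1)P_\theta$. We may thus take $\mu=P_1$ and all densities positive. Suppose that $Q$ is least favorable on a nonempty open cone $U$.

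Let $\alpha\in U$ be tie-free. By Lemma 2.2, $D_\theta=D_\theta(\alpha)$ is tight for $Q_\theta$. Put $s_\theta=\psi_\theta'(P_\theta(D_\theta))>0$. Convexity gives, for all $B$,
$$Q_\theta(B)\ge\psi_\theta(P_\theta(B))\ge Q_\theta(D_\theta)+s_\theta\big(P_\theta(B)-P_\theta(D_\theta)\big).$$
So $q_\theta\le s_\theta p_\theta$ on $D_\theta$, and $q_\theta\ge s_\theta p_\theta$ outside. With $\beta_\theta=\alpha_\theta s_\theta$ we obtain on $D_\theta$
$$\beta_\theta p_\theta\ge\alpha_\theta q_\theta>\alpha_jq_j\ge\beta_jp_j\qquad(j\ne\theta).$$
Since the $D_\theta$ form a partition up to null sets,
$$D_\theta(\alpha)=\{\beta_\theta p_\theta>\beta_jp_j\ \ \forall\,j\ne\theta\}. \tag{6.1}$$

Obtain tie-free $\alpha',\alpha''\in U$ from $\alpha$ by raising its second and its third coordinate, respectively. Let $\beta',\beta''$ be the corresponding vectors. For $\theta\ne2$ we have $D_\theta(\alpha')\subset D_\theta(\alpha)$. By (6.1) and richness, this forces $\beta_\theta'/\beta_\theta\le\beta_j'/\beta_j$ for all $j$.

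So, up to scale, $\beta'$ arises from $\beta$ by multiplying the second coordinate by a factor $\kappa\ge1$. If $\kappa=1$, the two partitions agree. Then the slopes $s_\theta$ agree and $\alpha'$ is proportional to $\alpha$, which is false. Thus $\kappa>1$. The same holds for $\beta''$ and the third coordinate.

Put $D'=D_1(\alpha')$ and $D''=D_1(\alpha'')$. By (6.1) and richness, both $D'\setminus D''$ and $D''\setminus D'$ have positive measure. Both $D'$ and $D''$ are tight, so
$$\psi_1(P_1(D'\cup D''))+\psi_1(P_1(D'\cap D''))\le Q_1(D')+Q_1(D'')=\psi_1(P_1(D'))+\psi_1(P_1(D'')).$$
This contradicts strict convexity. □

Last we consider arbitrary loss functions. Nonexistence was expected in [3] and is illustrated by examples in [6]. The precise statement is as follows.

**Theorem 6.2.** *Let $n\ge3$, and take the neighborhoods of Sect. 5 with $\varepsilon_\theta+\delta_\theta>0$ for all $\theta$. Then $Q$ is least favorable for all decision problems with two actions if and only if $Q_1=\dots=Q_n$. In that case it is least favorable for all decision problems.*

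*Proof.* An experiment with identical members carries no information, so it maximizes every Bayes risk.

Conversely, the hypothesis says that $Q$ minimizes $\int\langle a,q\rangle^+$ for every $a\in\mathbb R^n$. Suppose, say, that $Q_1\ne Q_2$. Then $D=\{q_1>q_2\}$ and $E=\{q_1<q_2\}$ are both nonempty.

Take $a=e_1-e_2-se_3$, where $s>0$ is such that $\{q_1-q_2=sq_3>0\}$ is null. This excludes only countably many $s$. Apply Lemma 2.2 with $\theta=3$. On the remaining ties $q_3=0$, so they contribute $\max(0,-sq')=0$. Hence $Q_3$ maximizes the probability of $\{q_1-q_2>sq_3\}$ over $\mathcal Q_3$. Letting $s\downarrow0$ gives $Q_3(D)=v_3(D)$, and likewise $Q_3(E)=v_3(E)$.

For nonempty $B$,
$$v_3(B)=\min\Big(1,\int_Bf_3+\varepsilon_3+\delta_3\Big).$$
Thus $Q_3(D)$ and $Q_3(E)$ are both positive, and hence both less than one. It follows that
$$Q_3(D\cup E)=\int_{D\cup E}f_3+2(\varepsilon_3+\delta_3)>v_3(D\cup E),$$
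a contradiction. □

For two classes, being least favorable for all priors is the same as being least favorable for all loss functions. For three or more classes the two notions differ. By Theorem 6.2, the experiment in the example of Sect. 4 fails for some problem with two actions. Yet for classification it supplies a minimax rule for every prior and every sample size.
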